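# Storage-Repair Bandwidth Trade-off for Broadcast Repair of Unannounced Bit Damage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broadcast repair of $r$ partially failed nodes out of $n$ is considered, where any $k\le n-r$ nodes must recover the file. The known trade-off assumes that the positions of the lost bits are public. Here the content of a faulty node passes through a binary-input symmetric memoryless channel of capacity $1-\kappa$, and only that node sees the output. It is shown that functional repair then loses its advantage when the damage is weak: for fixed $n$, the functional and exact repair capacities differ by $o(\kappa)$ as $\kappa\to0$, while the trade-off itself varies on the scale $\kappa$. If $r$ divides $k$, then for every $0<\kappa<1$ a point of the known trade-off curve is achievable only if exact repair achieves it. For $r=1$ and $k=3$, the new trade-off is determined up to $o(\kappa)$ for every $n$.

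## I. Introduction

Caches at the wireless edge lose data over time, and restoring it from neighbouring caches spares the backhaul. Dimakis et al. [3] found the trade-off between storage and repair bandwidth for the complete failure of one node. Mital, Kralevska, Gündüz and Ling [1], [2] extended it to $r$ nodes that each keep a fraction $\rho$ of their bits and listen to broadcasts from the other nodes. Both trade-offs are attained by *functional* repair, in which the new content may differ from the old.

*Exact* repair, which restores the old content, is more expensive. For complete failures, Shah et al. [4] excluded most interior points of the curve, and Tian [5] proved a non-vanishing gap for four nodes. Sasidharan et al. [6] extended the gap to general parameters and settled the case $k=3$ with $n-1$ helpers. Zorgui and Wang [7] showed that linear exact codes miss the minimum-bandwidth (MBR) point when $1<r<k$. Recent preprints treat the exact trade-off for complete failures with $k$ helpers [8] and for linear codes [9]. In all of this work, functional repair attains the cut-set bound and serves as the benchmark.

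For partial failures, that benchmark rests on an assumption. In the flow graph of [1], the surviving bits travel over a noiseless edge, so later decoders know *which* bits survived. This costs almost nothing if long packets are lost. If isolated bits are erased with a small probability $p$, however, their positions carry about $\log(1/p)$ times more information than the bits themselves. If bits are flipped, even the faulty node does not know the positions. We therefore ask: **what remains of the trade-off when nobody is told where the damage is?**

Earlier work has considered erasures on the repair links [10] and adversarial nodes [11]. It is also known that the capacity of wireless erasure networks is derived with the erasure positions given to the decoder [12], and that the cut-set bound can be loose for noisy relays [13]. We are not aware of a treatment of repeated functional repair from a noisy copy of a node's own content. The difficulty is that a functional code need not remove the noise. It may store it, pass it to other nodes, and cancel it many rounds later.

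Our main result, Theorem 1, converts any such code, linear or not, into an exact-repair code. The loss in file size is of lower order when the damage is weak. Theorem 2 shows, for $r\mid k$, that there is no loss on the curve of [1] at any damage level $0<\kappa<1$. Section IV finds points of that curve which become unachievable. They include every interior corner when $r=1$, and the MBR point when $r\ge2$, $r\mid k$ and $k\ge 2r$.

***Notations.*** We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $W_{\mathcal A}=(W_i)_{i\in\mathcal A}$. Logarithms are binary and $h$ is the binary entropy function. The Slepian–Wolf theorem and the inequalities of Fano, Han and Pinsker are used as in [20].

## II. System Model

There are $n$ nodes. Node $i$ stores $W_i\in\{0,1\}^\alpha$, initially a function of a uniform file $X$. We put $d=n-r$ and assume $k\le d$ throughout. File and message sizes are measured in units of $\alpha$ bits.

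The damage is a binary-input, finite-output symmetric channel $P$ of capacity $\rho=1-\kappa$, where $0<\kappa<1$. Let
$$z=\sum_y\sqrt{P(y|0)P(y|1)},$$
and let $\tau>0$ be the total variation distance between $P(\cdot|0)$ and $P(\cdot|1)$. Erasures with probability $p$ give $\kappa=z=p$. Flips with probability $p$ give $\kappa=h(p)$ and $z=2\sqrt{p(1-p)}$.

A repair round with faulty set $\mathcal F$, $|\mathcal F|=r$, has three steps.

1. Each $i\in\mathcal F$ is left with $Y_i$, obtained by passing the bits of $W_i$ independently through $P$.
2. Each $j\notin\mathcal F$ broadcasts a function $S_j^{\mathcal F}$ of $W_j$. Together these messages form $S^{\mathcal F}$.
3. Each $i\in\mathcal F$ stores a function $W_i'\in\{0,1\}^\alpha$ of $(Y_i,S^{\mathcal F})$.

As in [1], faulty nodes do not transmit and complete nodes keep their content. A data collector (DC) estimates $X$ from the current contents of $k$ nodes. All maps may depend on the *history*, that is, the sequence of faulty sets so far. The channel outputs are not otherwise revealed.

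**Definition 1.** A file size $M$ is *achievable* if, for every $T$, there is a sequence of codes with $\alpha\to\infty$ such that:

- the file has at least $(M-o(1))\alpha$ bits;
- each message has at most $(\beta+o(1))\alpha$ bits;
- every DC has error probability $o(1)$ after every history of $0$ to $T$ rounds.

The largest achievable $M$ is $C_F(\beta)$. The capacity $C_E(\beta)$ is defined in the same way, with the added requirement that $W_i'=W_i$ with probability $1-o(1)$ in every round.

A diagonal argument shows that both maxima exist and are right-continuous in $\beta$. Randomized codes gain nothing: there are finitely many histories and DCs, so the random choices can be fixed.

### A. Cut-set bound

When $r\mid k$, the trade-off of [1], [2] is $M=C_{\rm cut}(\beta)$, where
$$C_{\rm cut}=\sum_{s=0}^{k/r-1}u_s,\qquad u_s=\min\{r,\ r\rho+(d-sr)\beta\}.\tag{1}$$
The curve runs from the MBR point, where $d\beta=r\kappa$, to the minimum-storage (MSR) point, where $(n-k)\beta=r\kappa$. The usual argument applies in our model, and we will need its individual terms.

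**Proposition 1.** If $r\mid k$, then $C_E\le C_F\le C_{\rm cut}$.

*Proof.* After any history, take disjoint $r$-sets $\mathcal G_0,\dots,\mathcal G_{k/r-1}$. Let those with $u_s<r$ fail, in increasing order of $s$. Put $\mathcal B_s=\mathcal G_0\cup\dots\cup\mathcal G_{s-1}$. The final contents satisfy
$$I(X;W_{\mathcal G_s}\mid W_{\mathcal B_s})\le(u_s+o(1))\alpha.\tag{2}$$
This is trivial if $u_s=r$. Otherwise the $d-sr$ messages from outside $\mathcal B_s$ contribute at most $(d-sr)(\beta+o(1))\alpha$, and the channel outputs contribute at most $r\rho\alpha$. By Fano's inequality, the left sides of (2) sum to at least $(M-o(1))\alpha$. ∎

## III. Storage-Bandwidth Trade-off for Unannounced Damage

A good channel code inside each node stores $k-k\kappa$ without any communication, and no code stores more than $k$. The whole trade-off therefore lies in a window of height $k\kappa$, and differences should be compared with $\kappa$.

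**Theorem 1.** For all $n,k,r$ with $k\le n-r$, every damage channel $P$ and every $\beta\ge0$,
$$0\le C_F(\beta)-C_E(\beta)\le n\log\Big(1+z\sqrt{(k+d)\kappa}\Big)\le3n^{3/2}z\sqrt\kappa.\tag{3}$$

The proof has three steps. A node that cannot decode its old content must write noise into its new content (Lemma 1). The system holds a bounded amount of noise, so at some time it already holds as much per node as a repair writes. Finally, stored noise can be exchanged for local parity checks at no cost in file size (Lemma 2), and these checks supply the information that the node was missing.

**Lemma 1.** Let $U\in\{0,1\}^\alpha$ be random and let $Z$ be the corresponding output of $P$. Let $V$ be any finite random variable jointly distributed with them, and put $\mu=I(Z;V|U)$.

(a) $H(U|Z,V)\le\mu+\alpha\log\big(1+z\sqrt{H(U|V)/\alpha}\big)$.

(b) If $\mu+I(U;Z|V)\le x\alpha$ with $x\le\tau^2/4$, then $H(U|V)\le\alpha\,h(2x/\tau^2)$.

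*Proof.* First let $\alpha=1$. Write $p(u,v,y)$ for the law of $(U,V,Z)$, and let $q_v=\min_u p(u|v)$. Define
$$\tilde p(u,v,y)=p(u,v)P(y|u),\qquad Q(u|v,y)=\frac{\sqrt{\tilde p(u,v,y)}}{\sum_{u'}\sqrt{\tilde p(u',v,y)}}.$$
This square-root weighting is the one used in cutoff-rate and guessing bounds [14]. We have $\mu=D(p\|\tilde p)$ and $H(U|Z,V)\le\mathbb E_p\log(1/Q)$. By Jensen's inequality,
$$H(U|Z,V)-\mu\le\mathbb E_p\log\frac{\tilde p}{pQ}\le\log\sum_{v,y}\Big(\sum_u\sqrt{\tilde p}\Big)^2=\log\Big(1+z\,\mathbb E\sqrt{4q_V(1-q_V)}\Big).$$
Since $4q(1-q)\le h(q)$, the last expectation is at most $\sqrt{H(U|V)}$. This is (a) for one bit.

Next let $p_{u,v}$ and $p_v$ be the laws of $Z$ given $(u,v)$ and given $v$. Then
$$\mu+I(U;Z|V)=\sum_vp(v)\sum_up(u|v)\big[D(p_{u,v}\|P(\cdot|u))+D(p_{u,v}\|p_v)\big].$$
If $q_v>0$, the four total variation distances along the chain $P(\cdot|0),\,p_{0,v},\,p_v,\,p_{1,v},\,P(\cdot|1)$ sum to at least $\tau$. By Pinsker's inequality, the four divergences sum to at least $\tau^2/2$. Hence
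$$\mu+I(U;Z|V)\ge\tfrac12\tau^2\,\mathbb E q_V,\qquad H(U|V)\le h(\mathbb Eq_V).\tag{4}$$

For general $\alpha$, put $V_j=(V,U_1,\dots,U_{j-1})$. The chain rule gives
$$H(U|V)=\sum_jH(U_j|V_j),\quad H(U|Z,V)\le\sum_jH(U_j|Z_j,V_j),\quad I(U;Z|V)\ge\sum_jI(U_j;Z_j|V_j).$$
Since $H(Z|U)=\sum_jH(Z_j|U_j)$, we also have $\mu\ge\sum_jI(Z_j;V_j|U_j)$. Apply the one-bit bounds to each $(U_j,Z_j,V_j)$ and sum. Part (a) follows from the concavity of $x\mapsto\log(1+z\sqrt x)$, and part (b) from (4) and the concavity of $h$. ∎

The next lemma uses the symmetrization of [5] and the idea of fixing random bin indices, as in [15].

**Lemma 2.** Let a uniform $X$ and $W_1,\dots,W_n\in\{0,1\}^\alpha$ have any joint law. Let each $S^{\mathcal F}_j$ be a function of $W_j$ with at most $\beta\alpha$ bits. Define $M,\eta,\nu,\theta$ by
$$M\alpha=H(X),\qquad\eta\alpha=\max_{|\mathcal A|=k}H(X|W_{\mathcal A}),\qquad\nu\alpha=H(W_{[n]}|X),$$
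$$\theta\alpha=\text{the average of }H(W_i|Y_i,S^{\mathcal F})\text{ over all pairs }(\mathcal F,i)\text{ with }i\in\mathcal F.$$
Then $C_E(\beta)\ge M-\eta-(n\theta-\nu)^+$.

*Proof.* Stack $n!$ independent copies of the system, one for each permutation of the nodes. Per stored bit, $H(W_i|Y_i,S^{\mathcal F})$ now equals $\theta$ for every pair. By Han's inequality, $H(W_{\mathcal A}|X)$ is at least $|\mathcal A|\nu/n$ per stored bit for every $\mathcal A$.

Take many independent copies of this stack, so that each node has $\Lambda$ bits, and keep the same names for the variables. Fix $\delta>0$ and put $R=\theta+\delta$. Choose independent, uniformly random functions $b_0,b_1,\dots,b_n$. Here $b_0$ maps files to $(\eta+\delta)\Lambda$ bits and $b_i$ maps contents of node $i$ to $R\Lambda$ bits. Write $b(w)=(b_i(w_i))_{i\in[n]}$.

Call a pair $(x,w)$ *good* if:

1. $p(w_{\mathcal A}|x)\le2^{-(|\mathcal A|\nu/n-\delta)\Lambda}$ for all $\mathcal A\subseteq[n]$;
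2. for each $k$-set $\mathcal A$, the Slepian–Wolf decoder recovers $x$ from $(w_{\mathcal A},b_0(x))$;
3. for each $\mathcal F$ and $i\in\mathcal F$, the Slepian–Wolf decoder recovers $w_i$ from $(Y_i,S^{\mathcal F},b_i(w_i))$ with probability at least $1-\delta$, given that $w$ is stored.

Averaged over the random functions, $\Pr[\text{good}]\to1$ as $\Lambda\to\infty$. This follows from the law of large numbers, the Slepian–Wolf theorem and Markov's inequality.

Let
$$K=\sum_{x,\sigma}\Pr[X=x,\ b(W)=\sigma,\ \text{condition 1 holds}]^2.$$
Two words $w,w'$ that agree exactly on the nodes of $\mathcal A$ satisfy $b(w)=b(w')$ with probability $2^{-(n-|\mathcal A|)R\Lambda}$. Therefore
$$\mathbb EK\le2^{-M\Lambda}\sum_{\mathcal A}2^{-(|\mathcal A|\nu/n-\delta+(n-|\mathcal A|)R)\Lambda}\le2^n\,2^{-(M+\min\{\nu,nR\}-\delta)\Lambda}.$$

For large $\Lambda$, fix functions with $\Pr[\text{good}]\ge1/2$ and $K\le2\mathbb EK$. By Cauchy–Schwarz, the good pairs give at least $1/(4K)$ distinct values of $(x,b(w))$. The pair $(b_0(x),b(w))$ takes at most $2^{(\eta+\delta+nR)\Lambda}$ values. So one value $(\sigma_0,\sigma)$ is attained by good pairs with at least
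$$2^{-n-3}\,2^{(M-\eta-(nR-\nu)^+-2\delta)\Lambda}$$
different files $x$.

Use these files as the new file set, and store each as one such word $w$. The bin indices are now constants of the code. Every DC decodes by condition 2. By condition 3, all repairs in $T$ rounds are exact with probability at least $1-rT\delta$. Let $\Lambda\to\infty$ and then $\delta\to0$. ∎

We also need two facts about exact repair. Part (a) below combines syndrome decoding [16] with the two-layer structure used for clustered storage [17].

**Proposition 2.** (a) Suppose that a code for $r$ *complete* failures has exact repair, $a$ bits per node, $b$ bits per helper, and a file of $B\ge0$ bits recoverable from any $k$ nodes. Then $C_E(\kappa b/a)\ge k\rho+\kappa B/a$.

(b) $C_E$ depends on $P$ only through $\kappa$.

*Proof.* (a) Linear codes achieve the capacity of $P$, and by symmetry all cosets of such a code perform equally well. Take one with $(\kappa+\delta)\alpha$ independent checks. After an invertible linear map, a node content consists of its syndrome and $(\rho-\delta)\alpha$ other bits. Fill the syndromes with copies of the given code, and the other bits with an $(n,k)$ MDS code. A faulty node obtains its syndrome from the broadcasts and decodes $Y_i$ in that coset. Let $\delta\to0$.

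(b) For exact codes, Fano's inequality and $I(W_i;Y_i|S^{\mathcal F})\le\rho\alpha$ give, in the first round,
$$H(W_i|S^{\mathcal F})\le(\rho+o(1))\alpha\qquad(i\in\mathcal F).\tag{5}$$
Fix $\delta>0$ and a code for which this $o(1)$ is below $\delta$. Take many independent copies, with $\Lambda$ bits per node in total. Then $S^{\mathcal F}$ determines a list of at most $2^{(\rho+2\delta)\Lambda}$ words which contains $W_i$ with probability tending to one.

Relabel $\{0,1\}^\Lambda$ by a uniformly random permutation, and let the damage be another symmetric channel $P'$ of capacity $\rho$. Keep the list members whose information density with $Y_i$, computed for uniform inputs to $P'$, is at least $(\rho-\delta)\Lambda$. The true word is kept with probability tending to one. Each other word is kept with probability at most $2\cdot2^{-(\rho-\delta)\Lambda}$. With probability tending to one, at most $2^{4\delta\Lambda}$ words remain.

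Hence some permutation gives $\theta\le5\delta$ for $P'$. Apply Lemma 2 and let $\delta\to0$ along the sequence of codes. This shows that $C_E$ for $P'$ is at least $C_E$ for $P$, and the two channels can be exchanged. ∎

*Proof of Theorem 1.* Proposition 2(a) with $B=b=0$ gives $C_F\ge k\rho$. With an MDS code and $b=a$, it gives $C_E=C_F=k$ for $\beta\ge\kappa$. We may thus assume $\beta\le\kappa$. Fix $T$ and a sequence of codes achieving $M=C_F$.

*Choice of a history.* Draw the faulty sets independently and uniformly. For every history, $H(W_{[n]}|X)$ lies in $[0,n\alpha]$. Its expected increments over $T$ rounds therefore sum to at most $n\alpha$. So there is a history of fewer than $T$ rounds after which
$$\operatorname*{avg}_{\mathcal F}H(W_{[n]\setminus\mathcal F},W'_{\mathcal F}\mid X)\le H(W_{[n]}|X)+n\alpha/T.\tag{6}$$
Let $W_{[n]}$ be the contents after this history, and let $S^{\mathcal F}$ and $W'_{\mathcal F}$ refer to the next round. Define $\eta,\nu,\theta$ as in Lemma 2. By Fano's inequality, $\eta=o(1)$.

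*The noise written by a repair.* Put $\mu_{i,\mathcal F}=H(W_i'|W_i,S^{\mathcal F})$, and let $\bar\mu\alpha$ be its average over the pairs $(\mathcal F,i)$. Different nodes are damaged independently, so
$$H(W'_{\mathcal F}|W_{[n]},X)=\sum_{i\in\mathcal F}\mu_{i,\mathcal F}.\tag{7}$$
The entropy on the left of (6) is thus at least $H(W_{[n]\setminus\mathcal F}|X)+\sum_{i\in\mathcal F}\mu_{i,\mathcal F}$. By Han's inequality, the first term averages to at least $(1-r/n)\nu\alpha$. Hence
$$n\bar\mu\le\nu+\frac{n^2}{rT}.\tag{8}$$

*A repair discards little.* Fix $i\in\mathcal F$, and write $S=S^{\mathcal F}$ and $V=(S,W_i')$. A DC decodes from $W_i'$ and $k-1$ other nodes, and $X-(W_i,S)-W_i'$ is a Markov chain. Therefore
$$(M-k+1-o(1))\alpha\le I(X;W_i')\le H(S)+I(W_i;W_i'|S)\le(d\beta+o(1))\alpha+\alpha-H(W_i|V).$$
Since $k-M\le k\kappa$ and $\beta\le\kappa$, we get $H(W_i|V)\le((k+d)\kappa+o(1))\alpha$.

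*Conclusion.* Since $W_i'$ is a function of $(Y_i,S)$, and $Y_i$ is independent of $S$ given $W_i$, we have
$$H(W_i|Y_i,V)=H(W_i|Y_i,S),\qquad I(Y_i;V|W_i)=\mu_{i,\mathcal F}.$$
Lemma 1(a), averaged over the pairs, and (8) give
$$n\theta-\nu\le\frac{n^2}{rT}+n\log\Big(1+z\sqrt{(k+d)\kappa}\Big)+o(1).$$
Apply Lemma 2, let $\alpha\to\infty$, and then let $T\to\infty$. The last inequality in (3) follows from $k+d\le2n$ and $\log(1+x)\le x\log e$. ∎

**Corollary 1.** For fixed $n$, $C_F-C_E=o(\kappa)$ as $\kappa\to0$, uniformly in $\beta$ and $P$. The difference is at most $3n^{3/2}\kappa^{3/2}$ for erasures, and at most $6n^{3/2}\kappa/\sqrt{\log(1/p)}$ for flips with probability $p$.

*Proof.* Let $q$ be the smaller posterior probability of a uniform input bit given the output. Then $\kappa=\mathbb Eh(q)$ and $z=\mathbb E\,2\sqrt{q(1-q)}$. Fix $q_0\le1/2$. We have $q\le h(q)/\log(1/q_0)$ when $q\le q_0$, and $\Pr[q>q_0]\le\kappa/(2q_0)$. So
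$$z\le2\sqrt{\kappa/\log(1/q_0)}+\kappa/(2q_0).$$
The choice $q_0=\kappa^{1/4}$ gives $z=o(\sqrt\kappa)$. The explicit bounds follow from $z=\kappa$ for erasures and $z^2\le4p\le4\kappa/\log(1/p)$ for flips. ∎

On the curve of [1], the damage need not be weak.

**Theorem 2.** Let $r\mid k$, $0<\kappa<1$ and $d\beta\ge r\kappa$. Then $C_F(\beta)=C_{\rm cut}(\beta)$ if and only if $C_E(\beta)=C_{\rm cut}(\beta)$.

*Proof.* Ye and Barg [18] construct MDS array codes, over every sufficiently large finite field, that exactly repair any $r$ nodes when each of the other $n-r$ nodes sends a fraction $r/(n-k)$ of its size. By Proposition 2(a), both equalities hold when $(n-k)\beta\ge r\kappa$.

Otherwise $u_0=r$, and there is a smallest $s^*\ge1$ with $u_{s^*}<r$. By Proposition 1, only the "only if" part needs proof. Take codes achieving $C_{\rm cut}$ with $T=k/r+1$. Every instance of (2) within $T$ rounds is then tight up to $o(\alpha)$. Let any set $\mathcal F$ fail in the first round, and write $S=S^{\mathcal F}$ and $\mu_i=H(W_i'|W_i,S)$.

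Apply (2) after this round, with $\mathcal G_0=\mathcal F$. It gives $I(X;W'_{\mathcal F})=r\alpha-o(\alpha)$, so $H(W'_{\mathcal F}|X)=o(\alpha)$. By (7), $\sum_i\mu_i=o(\alpha)$.

Now apply (2) from the initial state, with $\mathcal G_{s^*}=\mathcal F$, so that $\mathcal F$ is again the first set to fail. It gives
$$(u_{s^*}-o(1))\alpha\le I(X;W'_{\mathcal F}|W_{\mathcal B_{s^*}})\le H(S|W_{\mathcal B_{s^*}})+H(W'_{\mathcal F}|S),$$
and hence $H(W'_{\mathcal F}|S)\ge r\rho\alpha-o(\alpha)$.

As $W_i'$ is a function of $(Y_i,S)$,
$$I(W_i;Y_i|S,W_i')=I(W_i;Y_i|S)-I(W_i;W_i'|S)\le\rho\alpha-H(W_i'|S)+\mu_i.$$
The right sides sum to $o(\alpha)$ over $i\in\mathcal F$. Lemma 1(b) with $V=(S,W_i')$ now yields
$$H(W_i|Y_i,S)\le H(W_i|S,W_i')=o(\alpha).$$
This holds for every $\mathcal F$, so the initial state has $\theta=o(1)$. Lemma 2 gives $C_E\ge C_{\rm cut}$. ∎

## IV. Special Cases

To apply Theorems 1 and 2 we need upper bounds on $C_E$. The bounds in [4]–[9] assume that the messages determine the whole node, whereas we have only (5). We therefore prove the required bounds directly.

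Take exact codes achieving $C_E$. Pass to a subsequence along which all joint entropies of the initial contents and first-round messages, divided by $\alpha$, converge. In this section $H$ and $I$ denote these limits, and "determined" means that the limiting conditional entropy is zero. The limits obey all Shannon inequalities, $S_j^{\mathcal F}$ is determined by $W_j$, and
$$H(W_i)\le1,\quad H(S_j^{\mathcal F})\le\beta,\quad H(W_i|S^{\mathcal F})\le\rho\ \ (i\in\mathcal F),\quad H(W_{\mathcal A})\ge C_E\ \ (|\mathcal A|=k).\tag{9}$$
In particular, for $\mathcal B$ disjoint from $\mathcal F$ with $|\mathcal B|=sr$,
$$H(W_{\mathcal F}|W_{\mathcal B})\le u_s.\tag{10}$$

### A. One faulty node

For an integer $m\ge1$, put $t=\kappa-m\beta$ and
$$g_m=\frac{\big(\min\{(m+1)t-\beta,\ m(2\beta-t)\}\big)^+}{2m+1}.$$

**Theorem 3.** Let $r=1$ and $3\le k\le n-1$. Then $C_E\le C_{\rm cut}-g_m$ for $n-k\le m\le n-3$. If $k=3$, then $C_E=C_{\rm cut}-g_{n-3}$.

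The formula for $k=3$ extends the complete-failure trade-off of [5], [6] to $\rho>0$.

*Proof.* For the upper bound we may assume $0\le t\le2\beta$, since otherwise $g_m=0$. Put $\Delta=C_{\rm cut}-C_E$ and fix a set $\mathcal B$ of $s=n-m-3\le k-3$ nodes.

Order a $k$-set so that $\mathcal B$ comes first, followed by any three other nodes. By (9) and (10), the entropy of those three nodes given $W_{\mathcal B}$ is at least
$$u_s+u_{s+1}+u_{s+2}-\Delta=3-c,\qquad\text{where }c=\Delta+t+(t-\beta)^+.$$
From now on, condition everything on $W_{\mathcal B}$. The first three bounds in (9) remain valid for the other $m+3$ nodes and the messages among them. Call these nodes $1$, $2$ and $j\in\mathcal J$, where $|\mathcal J|=m+1$.

Let $A$ be the message from 1 to 2, let $B$ be the message from 2 to 1, and let $S_j$ be the message from $j$ to 1. Put $\lambda=1-H(W_1)\ge0$. Given the messages of two of its helpers, a node has entropy at most $\rho+m\beta=1-t$. This has two consequences.

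First, $H(W_j|W_1,W_2)\le1-t$, so $H(W_1,W_2)\ge2-c+t$ and
$$I(A;B)\le I(W_1;W_2)\le c-t.\tag{11}$$
Second, $H(W_2,W_j|A)\le2-t$, while $H(W_2,W_j|W_1)\ge2-c+\lambda$. Thus
$$I(W_1;B,S_j|A)\le I(W_1;W_2,W_j|A)\le c-t-\lambda.\tag{12}$$

The repair of node 1 gives $I(W_1;B,S_{\mathcal J})\ge\kappa-\lambda$, and so $I(W_1;B,S_j)\ge\kappa-\lambda-H(S_{\mathcal J}|B,S_j)$. Since $A$ is determined by $W_1$, subtracting (12) gives
$$I(A;B,S_j)\ge\kappa-c+t-H(S_{\mathcal J}|B,S_j).$$
Equivalently,
$$H(S_j|A,B)\le I(A;B)+H(S_{\mathcal J}|B)-(\kappa-c+t).$$
Summing over $j$, and using (11) and $H(S_{\mathcal J}|B)\le(m+1)\beta$, we obtain
$$\begin{aligned}\beta\ge I(A;B,S_{\mathcal J})&\ge I(A;B)+H(S_{\mathcal J}|B)-\sum_jH(S_j|A,B)\\&\ge(m+1)(\kappa-c+t)-mI(A;B)-mH(S_{\mathcal J}|B)\\&\ge(m+1)t-(2m+1)(c-t).\end{aligned}$$
Substituting $c-t=\Delta+(t-\beta)^+$ gives $\Delta\ge g_m$.

Now let $k=3$ and $m=n-3$. Then
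$$C_{\rm cut}-g_m=3-\max\Big\{0,\ t,\ \frac{(3m+2)t-\beta}{2m+1},\ 3t-3\beta\Big\},$$
with corners at $t=2\beta$, $t=\beta/(m+1)$ and $t=0$. By [19, Theorem 1] with $k=3$ and $d=m+2$, exact codes for one complete failure exist with parameters $(a,b,3a-B)$, in the notation of Proposition 2(a), proportional to
$$(m+2,\,1,\,3),\qquad(m^2+m+1,\,m+1,\,1),\qquad(m^3,\,m^2,\,0).$$
Proposition 2(a) turns these into the three corners, and the empty code gives the point $\beta=0$. Space sharing gives the segments between them. ∎

**Corollary 2.** Let $r=1$ and $3\le k\le n-1$. For every damage channel with $0<\kappa<1$, we have $C_F<C_{\rm cut}$ whenever
$$n-k+\frac1{n-k+1}<\frac\kappa\beta<n-1.\tag{13}$$
For $k=3$, condition (13) is also necessary, and for all $\beta$,
$$0\le C_F-(C_{\rm cut}-g_{n-3})\le3n^{3/2}z\sqrt\kappa.$$

*Proof.* We have $g_m>0$ exactly when $m+\frac1{m+1}<\kappa/\beta<m+2$. The union of these intervals over $n-k\le m\le n-3$ is (13). Apply Theorems 1–3. ∎

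The range (13) is the one that [4] excludes for exact repair of complete failures. Here it is excluded for functional repair.

### B. Several faulty nodes

For $r\ge2$, an endpoint of the curve is lost as well. The corresponding statement in [7] concerns linear exact codes and complete failures.

**Theorem 4.** Let $r\ge2$, $r\mid k$, $2r\le k\le n-r$ and $0<\kappa<1$. At the MBR point $d\beta=r\kappa$, we have $C_F<C_{\rm cut}$.

*Proof.* By Theorem 2, it suffices to refute $C_E=C_{\rm cut}$. If this equality holds, then (10) is always tight, with $u_s=r-sr\beta$. Any $r$ nodes then have entropy $r$, and any $2r$ nodes have entropy $2r-r\beta$.

By (9), $I(W_{\mathcal F};S^{\mathcal F})\ge r\kappa=d\beta\ge H(S^{\mathcal F})$. So $H(S^{\mathcal F})=d\beta$, each message has entropy $\beta$, and $W_{\mathcal F}$ determines $S^{\mathcal F}$. It follows that $I(W_j;W_{\mathcal B})\ge\beta$ whenever $j\notin\mathcal B$ and $|\mathcal B|\ge r$. The chain rule on $2r$ nodes forces
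$$I(W_j;W_{\mathcal B})=\beta\qquad(j\notin\mathcal B,\ r\le|\mathcal B|\le2r-1).\tag{14}$$

Suppose that $\mathcal F$ and $\mathcal F'$ avoid $j$ and that $|\mathcal F\cup\mathcal F'|=r+1$, which is at most $2r-1$. The pair $(S_j^{\mathcal F},S_j^{\mathcal F'})$ is determined both by $W_j$ and by $W_{\mathcal F\cup\mathcal F'}$. By (14) its entropy is $\beta$, so the two messages determine each other. Exchanging one element at a time shows that all messages of node $j$ are equivalent to a single $S_j$.

Fix $\mathcal F$ and $j\notin\mathcal F$, and let $\mathcal A=\mathcal F\cup\{j\}$. For $i\in\mathcal F$, the message $S_i$ has entropy $\beta$ and is determined both by $W_i$ and by $W_{\mathcal A\setminus\{i\}}$. So (14) gives $I(W_i;W_{\mathcal A\setminus\{i\}}|S_i)=0$. Hence, if $Z$ is determined by $W_{\mathcal F\setminus\{i\}}$ and $(W_i,Z)$ determines $S_j$, then
$$H(S_j|S_i,Z)=I(S_j;W_i|S_i,Z)\le I(W_{\mathcal A\setminus\{i\}};W_i|S_i)=0.$$

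Start from the fact that $W_{\mathcal F}$ determines $S_j$, and replace each $W_i$ by $S_i$ in turn. We find that $(S_i)_{i\in\mathcal F}$ determines $S_j$ for every $j\notin\mathcal F$. Thus $d\beta=H(S^{\mathcal F})\le r\beta$, which contradicts $d\ge2r$ and $\beta>0$. ∎

## V. Results and Discussion

The table shows the normalized loss in file size, $(3-M)/\kappa$, for $n=4$, $k=3$ and $r=1$. Both rows refer to functional repair. The second is the limit as $\kappa\to0$, and is the same for erasures and for flips.

| $\beta/\kappa$ | 1/3 | 5/12 | 1/2 | 7/12 | 2/3 | 1 |
|---|---|---|---|---|---|---|
| Known positions [1] | 1 | 3/4 | 1/2 | 5/12 | 1/3 | 0 |
| Unannounced damage | 1 | 5/6 | 2/3 | 1/2 | 1/3 | 0 |

Storing $M=3-\kappa/2$ takes $\beta=\kappa/2$ when the positions are known, and $\beta=(7/12+o(1))\kappa$ when they are not. The bandwidth ratio tends to $7/6$, so the relative penalty persists however weak the damage is.

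Theorem 1 cannot be improved to $C_F=C_E$ for all channels. In the same system with $\beta=1/2$, a faulty node may discard $Y_i$ and use the code of [3], which gives $C_F\ge5/2$. For $\kappa>9/10$, Theorem 3 gives $C_E=4-5\kappa/3<5/2$.

## VI. Conclusion

For weak memoryless damage, the first-order gain of functional over exact repair disappears unless the damaged positions are made known. When $r\mid k$, the achievable points of the cut-set curve are those of exact repair for every $0<\kappa<1$. Two questions remain open. We have found the limiting trade-off explicitly only for $r=1$ and $k=3$; in general, Theorem 1 reduces it to the exact-repair capacity $C_E$. We have also not determined $C_F$ at a fixed damage level where it falls below the cut-set bound.
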